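\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[title]{appendix}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Infinite horizon optimal switching without monotonicity:\\
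continuous solutions and H\"ormander's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider infinite horizon systems of variational inequalities with interconnected obstacles whose generators are Lipschitz, but not necessarily monotone, in the solution. The data obey a growth condition which, when they are bounded, allows every positive discount rate. For a state process with Lipschitz and real-analytic coefficients, we prove that all these systems have a continuous viscosity solution of polynomial growth if and only if H\"ormander's bracket condition, drift included, holds at every point. In dimension one analyticity is not needed, and the condition is that drift and volatility have no common zero. The result follows from two theorems valid for all Lipschitz coefficients: existence when the resolvent is continuous in total variation, and a counterexample when it is asymptotically singular at one point. We also construct a smooth three-mode system whose reflected backward stochastic differential equations (RBSDEs) are solvable from every initial point, but have no time-independent Borel Feynman-Kac representation.
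\end{abstract}

\section{Introduction}

The subject of this paper is the solvability of the following system: for $i\in\I:=\{1,\dots,m\}$ and $x\in\R^k$,
\begin{equation}\label{PDE}
\min\Big\{v^i(x)-\max_{j\ne i}\big(v^j(x)-g_{ij}(x)\big),\
rv^i(x)-\cL v^i(x)-f_i\big(x,v(x),\sigma^\top(x)Dv^i(x)\big)\Big\}=0.
\end{equation}
Here $m\ge2$, $v=(v^1,\dots,v^m)$, $r>0$ is a discount rate, and $\cL=\frac12\mathrm{Tr}[\sigma\sigma^\top D^2]+b\cdot D$ generates the diffusion
\begin{equation}\label{SDE}
dX^x_t=b(X^x_t)\,dt+\sigma(X^x_t)\,dB_t,\qquad X^x_0=x,
\end{equation}
where $B$ is a $d$-dimensional Brownian motion. The probabilistic counterpart of \eqref{PDE} is a system of RBSDEs with oblique reflection: for $i\in\I$ and $t\ge0$,
\begin{equation}\label{RBSDE}
\begin{cases}
dY^i_t=\big(rY^i_t-f_i(X^x_t,Y_t,Z^i_t)\big)dt-dK^i_t+Z^i_t\,dB_t,\\[2pt]
Y^i_t\ge\max_{j\ne i}\big(Y^j_t-g_{ij}(X^x_t)\big),\\[2pt]
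\big\{Y^i_t-\max_{j\ne i}\big(Y^j_t-g_{ij}(X^x_t)\big)\big\}\,dK^i_t=0.
\end{cases}
\end{equation}
One expects the two systems to be related by the Feynman-Kac formula $Y_t=v(X^x_t)$.

These equations come from optimal switching. A plant earns $f_i$ per unit of time in mode $i$ and pays $g_{ij}$ to move to mode $j$, and $v^i$ is its value in mode $i$. When $f_i$ depends on the whole vector $v$, the utilities of the modes interact. It is customary to assume that $f_i$ is \emph{monotone}, meaning non-decreasing in $y^j$ for $j\ne i$. This excludes rivalry and regret, for instance the generator $\psi_i(x)-a\max_j(y^j-y^i)$ with $a>0$.

In finite horizon, monotonicity is known to be superfluous. The RBSDEs were solved by Hu and Tang \cite{HT} and Hamad\`ene and Zhang \cite{HZ}, and the monotone PDE system by Hamad\`ene and Morlais \cite{HM}. The assumption was removed by Chassagneux, Elie and Kharroubi \cite{CEK} for the RBSDEs, and by Hamad\`ene, Mnif and Neffati \cite{HMN} for the PDEs. These results hold however degenerate the diffusion is.

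In infinite horizon, El Asri \cite{E} treated generators depending on $x$ only, and Klimsiak \cite{K2} obtained weak solutions for quasi-monotone generators. The work closest to ours is that of El Asri, Fakhouri and Ourkiya \cite{EFO}, who study continuous viscosity solutions of \eqref{PDE} for monotone generators. They leave open the case where the $f_i$ are only Lipschitz in $(y,z^i)$, and they point to the regularity of $v$ as one of its difficulties. Contraction arguments, which work in finite horizon, now require $r$ to be large compared with the Lipschitz constant. Uniqueness fails for elementary reasons (Remark \ref{rem:basic}), so the question is existence.

Our main result (Theorem \ref{thm:main}) is that the answer is decided by the geometry of the diffusion. Suppose that $b$ and $\sigma$ are Lipschitz and real-analytic, as in the Ornstein-Uhlenbeck and Black-Scholes models, and write $\cL=\frac12\sum_{l=1}^dV_l^2+V_0$. Consider the data for which:
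\begin{itemize}
\item[(i)] the costs are continuous, non-negative and have no free loop;
\item[(ii)] the generators are continuous in $x$, uniformly in $(y,z^i)$, and Lipschitz in $(y,z^i)$;
\item[(iii)] $r$ dominates the growth of the data in $x$ and along the diagonal $y^1=\dots=y^m$, in the sense of \textbf{[H4]} below. For bounded data every $r>0$ is allowed.
\end{itemize}
\emph{Then \eqref{PDE} has a continuous viscosity solution of polynomial growth for all such data if and only if the Lie algebra generated by $V_0,\dots,V_d$ has rank $k$ at every point.}

The proof is organized around the number $\delta(x)\in[0,1]$ defined in \eqref{delta}, the jump at $x$ of the resolvent kernel in total variation. It has three parts, of which the first two need only Lipschitz coefficients.
\begin{itemize}
\item Under (i)--(iii), \eqref{PDE} has a continuous solution in any open set on which $\delta=0$. If this set is $\R^k$, the Feynman-Kac formula holds (Theorem \ref{thm:exist}).
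\item If $\delta(\bar x)=1$ at a single point, then for every $r>0$ and all bounded continuous costs that are bounded away from zero, there are bounded generators satisfying (ii) for which every selection $x\mapsto Y^x_0$ of solutions of \eqref{RBSDE} is discontinuous at $\bar x$ (Theorem \ref{thm:nonexist}).
\item For analytic coefficients, $\delta=0$ where the bracket condition holds and $\delta=1$ elsewhere (Appendix \ref{app}).
\end{itemize}
In addition, Theorem \ref{thm:FK} shows that the Feynman-Kac formula itself can be lost. For a linear SDE and smooth bounded generators, it may happen that no Borel function $v$ satisfies it.

We now place the methods with respect to earlier work. That smoothing by the state process can replace comparison is an idea found in Hamad\`ene, Lepeltier and Peng \cite{HLP}. For oblique reflection in finite horizon it is used in \cite{DFH,CR}, under ellipticity or a domination condition on the laws of $X$; there the generators may depend on the whole matrix $Z$. For systems without obstacles in infinite horizon, see Klimsiak \cite{K1}, who assumes a compactness property of the process, and Hamad\`ene, Shi and Wu \cite{HSW}. What our existence proof adds is an equicontinuity estimate for costs that are merely continuous, with no assumption of transition densities.

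The principal novelty is the converse. Its ancestors are the almost periodic ordinary differential equations without almost periodic solutions of Opial \cite{Op} and Fink and Frederickson \cite{FF}; see also \cite{Or}. Those examples concern particular deterministic flows. Ours has to work for an arbitrary diffusion, about whose long-time behaviour nothing is known, and it is obtained from an infinite sequence of Doob transforms. The resulting equivalence is a nonlinear analogue of Derridj's theorem \cite{D} on the necessity of H\"ormander's condition for the hypoellipticity of analytic operators. Theorem \ref{thm:FK} is inspired by the failure of Brouwer's theorem for random dynamical systems, discovered by Ochs and Oseledets \cite{OO}. It uses a cocycle preserving a pair of points, as in \cite{T}, and a lacunary series in the manner of Furstenberg \cite{Fu}.

Section 2 contains the assumptions, and Section 3 the tools concerning RBSDEs. Existence is proved in Section 4 and non-existence in Section 5. Section 6 combines them into the main result. Section 7 gives the example without Feynman-Kac formula. The function $\delta$ is computed in the Appendix.

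\section{Assumptions and formulation of the problem}

We write $|y|_\infty=\max_i|y^i|$ and $\one=(1,\dots,1)\in\R^m$, and we denote by $\Pi^g$ the functions of polynomial growth.

\medskip\noindent
\textbf{[H1]}: The functions $b:\R^k\to\R^k$ and $\sigma:\R^k\to\R^{k\times d}$ are globally Lipschitz. This is assumed in the whole paper.

\medskip\noindent
\textbf{[H2]}: Each $f_i:\R^k\times\R^m\times\R^d\to\R$ is continuous in $x$, uniformly in $(y,z)$, and for some constants $L,\beta\ge0$,
\[
|f_i(x,y,z)-f_i(x,y',z')|\le L|y-y'|_\infty+\beta|z-z'|.
\]

\noindent
\textbf{[H3]}: The costs $g_{ij}$, $i\neq j$, are continuous and non-negative. There is no free loop: for all $x$, all $n\ge2$ and all distinct $i_1,\dots,i_n$,
\[
g_{i_1i_2}(x)+\dots+g_{i_{n-1}i_n}(x)+g_{i_ni_1}(x)>0.
\]

\noindent
\textbf{[H4]}: There are constants $N,C_0,\gamma,\kappa\ge0$ with $\mu:=r-\kappa-\gamma>0$ such that, with $\phi(x)=(1+|x|^2)^N$,
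\begin{gather*}
\cL\phi+\beta|\sigma^\top D\phi|\le\gamma\phi,\qquad g_{ij}\le C_0\phi,\\
f_i(x,s\one,0)\le C_0\phi(x)+\kappa s,\qquad f_i(x,-s\one,0)\ge-C_0\phi(x)-\kappa s\qquad(s\ge0).
\end{gather*}

The constant $L$ does not appear in \textbf{[H4]}. If $g_{ij}$ and $f_i(x,s\one,0)$ are bounded, we can take $N=\gamma=\kappa=0$, and \textbf{[H4]} holds for every $r>0$. This covers the regret model of the introduction with bounded $\psi_i$ and costs, for any value of $a$.

The next condition is used only for an auxiliary problem.

\medskip\noindent
\textbf{[M]}: $f_i(x,y,z)-f_i(x,y',z)\le\kappa(y^i-y'^i)$ whenever $y^i-y'^i=\max_j(y^j-y'^j)\ge0$.

\medskip\noindent
It holds if the generators are monotone and $f_i(x,y+s\one,z)-f_i(x,y,z)\le\kappa s$ for $s\ge0$.

\begin{definition}
Let $O\subset\R^k$ be open. A function $v\in C(O;\R^m)$ is a viscosity solution of \eqref{PDE} in $O$ if, for every $i\in\I$, every $\varphi\in C^2(O)$ and every local maximum (resp.\ minimum) point $x$ of $v^i-\varphi$,
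\[
\min\Big\{v^i(x)-\max_{j\ne i}\big(v^j(x)-g_{ij}(x)\big),\
rv^i(x)-\cL\varphi(x)-f_i\big(x,v(x),\sigma^\top(x)D\varphi(x)\big)\Big\}\le0\ \ (\text{resp.}\ge0).
\]
When $O$ is not specified, $O=\R^k$.
\end{definition}

\begin{remark}\label{rem:basic}
(a) Some link between $r$ and the diagonal growth is indispensable: the monotone generators $f_i=ry^i+1$, with $b=\sigma=0$, admit no solution. Such a restriction is not listed in \cite[Theorem 5.1]{EFO}, but one is used in the first step of the comparison proof there. We prove the monotone result that we need in Proposition \ref{prop:mono}.

(b) Under \textbf{[H2]}--\textbf{[H4]}, uniqueness can fail whatever the diffusion. If $m=2$, $g_{12}=g_{21}=1$, $f_1=r(y^1-y^2)$ and $f_2=0$, then every constant $(s,0)$ with $|s|\le1$ is a solution.
\end{remark}

For $\lambda>0$ and bounded Borel $h$, let $R_\lambda h(x)=\E\int_0^\infty e^{-\lambda t}h(X^x_t)\,dt$. By \textbf{[H1]}, $R_\lambda$ preserves the space $C_b$ of bounded continuous functions. The kernel $R:=R_1$ is Markovian, and we set
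\begin{equation}\label{delta}
\delta(\bar x):=\limsup_{x\to\bar x}\ \sup_{A\ \mathrm{Borel}}|R(x,A)-R(\bar x,A)|\in[0,1].
\end{equation}
The condition $\delta\equiv0$ is the strong Feller property of the resolvent, in its total variation form. It does not require any smoothing by the semigroup: it holds for uniform motion on the line.

\section{RBSDEs and Markov solutions}

We work with the augmented filtration $(\mathcal F_t)$ of $B$ and often write $X$ for $X^x$. For continuous semimartingales, $dW\ge dW'$ means that $W-W'$ is non-decreasing. The letter $M$ denotes a local martingale which may change from line to line. The constraint in \eqref{RBSDE} says that $Y_t\in\cQ(X_t)$, where
\[
\cQ(x):=\{y\in\R^m:\ y^i\ge y^j-g_{ij}(x)\text{ for all }i\ne j\}.
\]
This set is closed and convex, and it contains $\R\one$.

\begin{definition}
A solution of \eqref{RBSDE} is a progressively measurable triple $(Y,Z,K)$ satisfying it, with $Y,K$ continuous, $K^i$ non-decreasing, $K_0=0$, and
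$\E[\sup_{t\le T}|Y_t|^2+\int_0^T|Z_t|^2dt+|K_T|^2]<\infty$ for all $T$.
A Borel function $v:\R^k\to\R^m$ is a \emph{Markov solution} if, for every $x$, there is a solution such that $Y_t=v(X^x_t)$ a.s.\ for each $t\ge0$.
\end{definition}

We impose no condition at $t=\infty$, which makes the negative results stronger. The Markov solutions constructed in Section 4 satisfy $e^{-rt}Y_t\to0$.

Let $\cC$ be the set of continuous $h\in\Pi^g$ with $h(x)\in\cQ(x)$ for all $x$. We rely on the following finite horizon result.

\begin{theorem}[\cite{HM,CEK,HMN}]\label{thm:finite}
Assume \textbf{[H1]}--\textbf{[H3]}, with $g_{ij}$ and $f_i(\cdot,0,0)$ in $\Pi^g$. Let $T>0$ and $h\in\cC$. For each $x$, \eqref{RBSDE} has a unique solution on $[0,T]$ with $Y_T=h(X^x_T)$. Moreover $Y_t=u(t,X^x_t)$, where $u$ is the unique continuous viscosity solution of polynomial growth of the system obtained from \eqref{PDE} by replacing $\cL$ with $\partial_t+\cL$, with terminal value $u(T,\cdot)=h$.
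\end{theorem}

By uniqueness and time homogeneity, $u(t,\cdot)=S_{T-t}h$ for a semigroup $(S_t)$ of maps of $\cC$ into itself.

\begin{lemma}\label{lem:equiv}
Under the assumptions of Theorem \ref{thm:finite}, the following are equivalent for a continuous $v\in\Pi^g$: (a) $v$ is a viscosity solution of \eqref{PDE}; (b) $v\in\cC$ and $S_Tv=v$ for all $T$; (c) $v$ is a Markov solution.
\end{lemma}

\begin{proof}
Under (a) we have $v\in\cC$, because each $v^i$ can be touched from below at a dense set of points. For $v\in\cC$, (a) means that $(t,x)\mapsto v(x)$ solves the parabolic system with terminal value $v$ for every $T$, and this is (b). Under (b), there is a solution with $Y=v(X)$ on each $[0,T]$. These solutions are consistent since $Y$ determines $Z$ and $K$, which gives (c). Finally, (c) implies (b) by uniqueness for the RBSDEs on $[0,T]$.
\end{proof}

The next lemma is a pathwise form of the loop argument of Ishii and Koike \cite{IK}.

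\begin{lemma}\label{lem:max}
Assume \textbf{[H3]}. Let $(Y,Z,K)$ solve \eqref{RBSDE} up to a stopping time $\tau\le\infty$, and put $a^i=rY^i-f_i(X,Y,Z^i)$. Suppose that, up to time $\tau$, $Y'_t\in\cQ(X_t)$ and $dY'^i=a'^idt-dK'^i+Z'^idB$, with $K'^i$ continuous and non-decreasing. Let $W=\max_i(Y^i-Y'^i)$. Then there is a predictable $\I$-valued process $\iota$ such that, up to time $\tau$,
\[
W=Y^\iota-Y'^\iota,\qquad dW\ge(a^\iota-a'^\iota)\,dt+(Z^\iota-Z'^\iota)\,dB.
\]
\end{lemma}

\begin{proof}
Fix a time and a path. Suppose that $i$ attains the maximum and that $Y^i=Y^j-g_{ij}(X)$ for some $j\ne i$. Since $Y'^i\ge Y'^j-g_{ij}(X)$, the index $j$ attains the maximum too. If every maximizing component of $Y$ were on its obstacle, iterating would give a loop of zero cost. We may therefore define $\iota$ as the least maximizing index $i$ for which $Y^i$ is strictly above its obstacle. Then $1_{\{\iota=i\}}dK^i=0$.

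The continuous semimartingale $U=W-(Y^i-Y'^i)$ is non-negative, so Tanaka's formula gives $1_{\{U=0\}}dU\ge0$. As $U=0$ on $\{\iota=i\}$, we get $1_{\{\iota=i\}}dW\ge1_{\{\iota=i\}}d(Y^i-Y'^i)$. Sum over $i$ and discard the terms $dK'^i\ge0$.
\end{proof}

Put $\|h\|=\sup_x|h(x)|_\infty/\phi(x)$.

\begin{proposition}\label{prop:mono}
Assume \textbf{[H1]}--\textbf{[H4]} and \textbf{[M]}. Then \eqref{PDE} has a unique continuous viscosity solution with $\|v\|<\infty$, and $\|v\|\le\|f(\cdot,0,0)\|/\mu$. If $v'$ is the solution for other generators $f'$ satisfying the same assumptions, and $|f_i-f'_i|\le c\phi$ for all $i$, then $\|v-v'\|\le c/\mu$.
\end{proposition}

\begin{proof}
Let $f'$ satisfy \textbf{[H2]} and $|f_i-f'_i|\le c\phi$, and let $S'$ be its semigroup. We claim that, for $h,h'\in\cC$ of finite norm,
\begin{equation}\label{contr}
\|S_Th-S'_Th'\|\le e^{-\mu T}\|h-h'\|+c/\mu.
\end{equation}
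Apply Lemma \ref{lem:max} to the two solutions on $[0,T]$, and put $\Delta=Z^\iota-Z'^\iota$. By \textbf{[M]} and Tanaka's formula,
\[
dW^+\ge\big((r-\kappa)W^+-c\phi(X)\big)dt+1_{\{W>0\}}\big(\Delta\,dB-\beta|\Delta|\,dt\big).
\]
Let $\theta=\beta\Delta/|\Delta|$, with $\theta=0$ if $\Delta=0$. Let $\tilde\PP$ be the Girsanov measure under which $B-\int_0^\cdot\theta\,dt$ is a Brownian motion on $[0,T]$. Its density is square integrable, so the last term above defines a $\tilde\PP$-martingale. By \textbf{[H4]}, $\tilde\E\phi(X_t)\le e^{\gamma t}\phi(x)$. Hence
\[
W_0^+\le e^{-(r-\kappa)T}\tilde\E W_T^++c\int_0^Te^{-(r-\kappa)t}\,\tilde\E\phi(X_t)\,dt
\le\big(e^{-\mu T}\|h-h'\|+c/\mu\big)\phi(x).
\]
The same computation applies with the two solutions exchanged, and \eqref{contr} follows.

For $f'=f-f(\cdot,0,0)$ we have $S'_T0=0$, so $\|S_Th\|\le e^{-\mu T}\|h\|+\|f(\cdot,0,0)\|/\mu$. Taking next $f'=f$, we see that the $S_T$, $T>0$, are commuting strict contractions of the complete metric space $\{h\in\cC:\|h\|<\infty\}$. They have a unique common fixed point. We conclude by Lemma \ref{lem:equiv}, letting $T\to\infty$ in the two estimates.
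\end{proof}

In the counterexamples, the following lemma disposes of the reflection.

\begin{lemma}\label{lem:inactive}
Suppose that $|f_i|\le A$ for all $i$, and that the costs are continuous, bounded and larger than $2A/r$. Then every solution of \eqref{RBSDE} satisfies $|Y^i-Y^j|\le2A/r$ and $K=0$.
\end{lemma}

\begin{proof}
Fix $j$ and apply Lemma \ref{lem:max} with $Y'=(Y^j+2A/r)\one$. The process $W=\max_i(Y^i-Y^j)-2A/r$ is bounded, because the costs are, and $dW\ge rW\,dt+dM$. Thus $e^{-rt}W_t$ is a bounded submartingale tending to $0$, and $W\le0$. It follows that the obstacles are never touched.
\end{proof}

\section{Existence of a continuous solution of the PDE \eqref{PDE}}

We begin with the compactness estimate. The point is to control the reflection over short times without any smoothness of the costs.

\begin{proposition}\label{prop:equi}
Assume \textbf{[H3]} and $\delta(\bar x)=0$, and fix $A,\beta\ge0$. Let $\mathcal V$ be a family of Markov solutions for the costs $(g_{ij})$, each with its own discount rate and generators, such that
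\[
|v(x)|_\infty\le A,\qquad|rv^i(x)-f_i(x,v(x),z)|\le A+\beta|z|\qquad\text{for }|x-\bar x|\le1,\ z\in\R^d,\ i\in\I.
\]
Then $\mathcal V$ is equicontinuous at $\bar x$.
\end{proposition}

\begin{proof}
\textbf{Step 1:} An interior point of $\cQ(\bar x)$. For small $\eta>0$, every loop still has positive cost for the weights $g_{ij}(\bar x)-\eta$. Let $-e^i$ be the least total weight of a path starting from $i$, the empty path included. Then
\begin{equation}\label{interior}
e^i-e^j\ge-g_{ij}(\bar x)+\eta,\qquad i\ne j.
\end{equation}
Fix $\theta\in(0,1)$. Choose $\varrho\in(0,1)$ such that $|g_{ij}(x)-g_{ij}(\bar x)|\le\theta\eta/2$ for $|x-\bar x|\le\varrho$. Below, $C$ depends only on $A,\beta,m$ and $e$.

\textbf{Step 2:} A short time estimate. Let $v\in\mathcal V$ and $|x-\bar x|\le\varrho/2$, and let $(Y,Z,K)$ be the corresponding solution. Let $\tau$ be the exit time of $X^x$ from the open ball $B(\bar x,\varrho)$, and let $\tau_t=\tau\wedge t$ with $0<t\le1$. On $[0,\tau]$ we have $|Y|_\infty\le A$, and the drift $a^i$ of Lemma \ref{lem:max} satisfies $|a^i|\le A+\beta|Z^i|$ a.e. In It\^o's formula for $(A-Y^i)^2$ the reflection term is non-negative, so
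\[
\E\int_0^{\tau_1}|Z^i|^2ds\le4A^2+4A\,\E\int_0^{\tau_1}(A+\beta|Z^i|)\,ds.
\]
The left side is therefore at most $C$, and $\E\int_0^{\tau_t}\max_i|a^i|\,ds\le C\sqrt t$. Since $K^i$ is non-decreasing, this gives $v^i(x)\ge\E Y^i_{\tau_t}-C\sqrt t$.

For the opposite bound, consider the martingale $Y'_s=(1-\theta)\E[Y_{\tau_t}\mid\mathcal F_s]+\theta e$. Since $Y_{\tau_t}\in\cQ(X_{\tau_t})$, \eqref{interior} yields, for $s\le\tau_t$,
\[
Y'^i_s-Y'^j_s\ge-g_{ij}(\bar x)-\theta\eta/2+\theta\eta\ge-g_{ij}(X_s).
\]
So Lemma \ref{lem:max} applies up to $\tau_t$. As $W_{\tau_t}\le\theta(A+|e|_\infty)$, it gives $W_0\le C(\theta+\sqrt t)$. Together with the lower bound,
\begin{equation}\label{short}
|v(x)-\E Y_{\tau_t}|_\infty\le C(\theta+\sqrt t).
\end{equation}

\textbf{Step 3:} Passing to the resolvent. Let $\bar v=v1_{B(\bar x,1)}$. Then $|\E Y_{\tau_t}-\E\bar v(X^x_t)|_\infty\le2A\,\PP(\tau\le t)$, which tends to $0$ with $t$, uniformly for $|x-\bar x|\le\varrho/2$. By \eqref{short} there is $t_0>0$, independent of $v$ and $x$, such that $|v(x)-\E\bar v(X^x_t)|_\infty\le C\theta$ for $t\le t_0$. Choose $\lambda\ge1$ with $e^{-\lambda t_0}\le\theta$ and integrate against $\lambda e^{-\lambda t}dt$. We obtain
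\[
|v(x)-\lambda R_\lambda\bar v(x)|_\infty\le C\theta,\qquad|x-\bar x|\le\varrho/2.
\]
By the resolvent equation, $\lambda R_\lambda\bar v=Rh$, where $h=\lambda\bar v+(1-\lambda)\lambda R_\lambda\bar v$ is bounded by $2\lambda A$. Since $\delta(\bar x)=0$, these functions are equicontinuous at $\bar x$. Hence
$\limsup_{x\to\bar x}\sup_{v\in\mathcal V}|v(x)-v(\bar x)|_\infty\le C\theta$, and $\theta$ was arbitrary.
\end{proof}

\begin{theorem}\label{thm:exist}
Assume \textbf{[H1]}--\textbf{[H4]}, and let $O$ be a non-empty open set on which $\delta=0$.
\begin{itemize}
\item[(i)] The system \eqref{PDE} has a continuous viscosity solution $v$ in $O$ with $|v|_\infty\le C_1\phi$, where $C_1=(1+L)C_0/\mu$.
\item[(ii)] If $O=\R^k$, then $v$ is a Markov solution, and $e^{-rt}v(X^x_t)\to0$ a.s.\ and in $L^1$.
\item[(iii)] Every locally bounded Markov solution is continuous on $O$.
\end{itemize}
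\end{theorem}

\begin{proof}
Give $C(O;\R^m)$ the topology of locally uniform convergence, and consider its non-empty closed convex subset
\[
\mathcal E=\{u:\ u(x)\in\cQ(x)\text{ and }|u(x)|_\infty\le C_1\phi(x)\text{ for all }x\in O\}.
\]
Take $\chi_n\in C_c(O;[0,1])$ such that, on each compact subset of $O$, $\chi_n=1$ for large $n$. For $u\in\mathcal E$, let $\tilde u=\chi_nu$, extended by $0$ outside $O$. Then $\tilde u\in\cC$ and $\|\tilde u\|\le C_1$. Define
\[
f^u_i(x,z)=f_i(x,\tilde u(x),z)+L\tilde u^i(x).
\]
The constraint keeps $\tilde u$ near the diagonal: $|\tilde u-\tilde u^i\one|_\infty\le C_0\phi$. Also, $s\mapsto f_i(x,s\one,0)+Ls$ is non-decreasing. Using \textbf{[H4]} with $s=C_1\phi(x)$, we find
\[
|f^u_i(x,0)|\le\big((1+L)C_0+(\kappa+L)C_1\big)\phi(x)=(r+L-\gamma)\,C_1\phi(x).
\]
The generators $f^u$ do not depend on $y$. So Proposition \ref{prop:mono} applies to them, with discount rate $r+L$ and with $0$ in place of $\kappa$. It provides a continuous solution on $\R^k$ of norm at most $C_1$, which is a Markov solution by Lemma \ref{lem:equiv}. Let $\Phi_n(u)\in\mathcal E$ be its restriction to $O$.

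The last assertion of Proposition \ref{prop:mono} gives
\[
|\Phi_n(u)-\Phi_n(u')|_\infty\le\frac{2L\,\|\chi_n(u-u')\|}{r+L-\gamma}\,\phi,
\]
so $\Phi_n$ is continuous. By Proposition \ref{prop:equi} and Ascoli's theorem, $\bigcup_n\Phi_n(\mathcal E)$ is relatively compact in $\mathcal E$. The Schauder-Tychonoff theorem yields a fixed point $v_n$ of $\Phi_n$. In the interior of $\{\chi_n=1\}$ the terms $Lv_n^i$ cancel, and $v_n$ is a viscosity solution of \eqref{PDE} there.

A subsequence of $(v_n)$ converges to some $v\in\mathcal E$. In the $i$-th equation, regard the undifferentiated occurrences of $v_n$ as coefficients which converge locally uniformly. The stability of viscosity solutions \cite[Section 6]{CIL} then shows that $v$ solves \eqref{PDE} in $O$. This proves (i).

Assertion (ii) follows from Lemma \ref{lem:equiv}, since $e^{-\gamma t}\phi(X_t)$ is a non-negative supermartingale and $r>\gamma$. Assertion (iii) is Proposition \ref{prop:equi} for a family with one element.
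\end{proof}

\section{Non-existence of a continuous solution of the PDE \eqref{PDE}}

In this section the costs are continuous and satisfy
\begin{equation}\label{costs}
0<\inf g_{ij}\le\sup g_{ij}<\infty,\qquad i\ne j,
\end{equation}
and the generators have the form
\begin{equation}\label{special}
f_1(x,y,z)=F(x,y^1-y^2),\qquad f_i=0\quad(i\ge2).
\end{equation}

\begin{theorem}\label{thm:nonexist}
Assume \textbf{[H1]} and $\delta(\bar x)=1$ for some $\bar x$. Let $r>0$, $m\ge2$, $\eps>0$ and continuous costs satisfying \eqref{costs} be given. There is a bounded continuous $F:\R^k\times\R\to\R$, $(r+\eps)$-Lipschitz in its second variable, such that \eqref{special} satisfies \textbf{[H2]} and \textbf{[H4]}, and:
\begin{itemize}
\item[(i)] there is a bounded lower semicontinuous Markov solution;
\item[(ii)] whichever solution $Y^x$ of \eqref{RBSDE} is chosen for each $x$, the map $x\mapsto Y^x_0$ is discontinuous at $\bar x$.
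\end{itemize}
In particular, \eqref{PDE} has no continuous viscosity solution in $\Pi^g$.
\end{theorem}

We shall trap a multiple of $Y^1-Y^2$ in a decreasing sequence of bands $[\ell_n(X),u_n(X)]$. The bands remain wide at $\bar x$. At points $x_n\to\bar x$ they are pinched, alternately near the top and near the bottom. The difficulty is to do so at a summable cost in the Lipschitz constant of $F$.

Let $\cD$ be the space of $u\in C_b$ for which there is $h\in C_b$ such that $u(X^x_t)-\int_0^th(X^x_s)ds$ is a martingale for every $x$. The function $h$ is unique, and we denote it by $\cL u$. If $\rho\in\cD$ and $\inf\rho>0$, integration by parts shows that
\begin{equation}\label{doob}
\Gamma^\rho_t\,\rho(X_t)\ \text{ is a martingale, where }\ \Gamma^\rho_t=\exp\Big(-\int_0^t\frac{\cL\rho}{\rho}(X_s)\,ds\Big).
\end{equation}

\begin{lemma}\label{lem:split}
Assume $\delta(\bar x)=1$. Let $\rho\in\cD$ with $\inf\rho>0$, let $0<\eps<1/2$, and let $\mathcal N$ be a neighbourhood of $\bar x$. There are $x'\in\mathcal N$ and $p,q\in\cD$ such that $p+q=\rho$, $p\ge\eps\rho$, $q\ge\eps\rho$,
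\[
\Big|\frac{\cL p}{p}-\frac{\cL\rho}{\rho}\Big|\le\eps,\qquad
\Big|\frac{\cL q}{q}-\frac{\cL\rho}{\rho}\Big|\le\eps,\qquad
p(\bar x)\le2\eps\rho(\bar x),\qquad q(x')\le2\eps\rho(x').
\]
\end{lemma}

\begin{proof}
Let $\lambda=\eps^2$. For continuous $\chi:\R^k\to[0,1]$, put
\[
J\chi(x)=\E\int_0^\infty\lambda e^{-\lambda t}\,\Gamma^\rho_t\,(\rho\chi)(X^x_t)\,dt.
\]
By \eqref{doob}, $J1=\rho$, and the times $t>T$ contribute at most $e^{-\lambda T}\rho(x)$. On $[0,T]$ the integrand is bounded. Hence $J\chi\in C_b$, and there is a constant $C_T>0$, independent of $\chi$, such that
\begin{equation}\label{dom}
0\le J\chi\le\big(C_T\,R\chi+e^{-\lambda T}\big)\rho.
\end{equation}
By the Markov property,
$e^{-\lambda t}\Gamma^\rho_tJ\chi(X_t)+\int_0^t\lambda e^{-\lambda s}\Gamma^\rho_s(\rho\chi)(X_s)ds$
is a martingale. Integrating by parts, we get $J\chi\in\cD$ and
\begin{equation}\label{almost}
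\Big|\cL J\chi-\frac{\cL\rho}{\rho}J\chi\Big|=\lambda\,|J\chi-\rho\chi|\le\eps^2\rho.
\end{equation}

Fix $T$ with $e^{-\lambda T}\le\eps/2$. Since $\delta(\bar x)=1$ and finite Borel measures are regular, there are $x'\in\mathcal N$ and a continuous $\chi:\R^k\to[0,1]$ with $R\chi(x')-R\chi(\bar x)>1-\eps/(2C_T)$. Both $R\chi(\bar x)$ and $R(1-\chi)(x')$ are then less than $\eps/(2C_T)$. By \eqref{dom}, $J\chi(\bar x)\le\eps\rho(\bar x)$ and $J(1-\chi)(x')\le\eps\rho(x')$. Set
\[
p=\eps\rho+(1-2\eps)J\chi,\qquad q=\eps\rho+(1-2\eps)J(1-\chi).
\]
By \eqref{almost}, $|\cL p-p\,\cL\rho/\rho|\le\eps^2\rho\le\eps p$, and likewise for $q$. The other properties are immediate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonexist}]
We may assume $\eps\le1/5$. Put $\eps_n=2^{-n-2}\eps$ for $n\ge0$, so that $\sum_n\eps_n=\eps/2$.

\textbf{Step 1:} The bands. Start with $\ell_0=-1$ and $u_0=1$. Suppose that $\ell_n,u_n\in\cD$ take values in $[-1,1]$, and that $\rho_n:=u_n-\ell_n$ satisfies $\inf\rho_n>0$ and
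\begin{equation}\label{wide}
\rho_n(\bar x)\ge2-4\sum_{j<n}\eps_j>\tfrac32.
\end{equation}
Apply Lemma \ref{lem:split} to $\rho_n$, $\eps_n$ and $\mathcal N=\{x:|x-\bar x|<2^{-n},\ \rho_n(x)>3/2\}$. It gives a point $x_n$ and functions $p_n,q_n$. Define
\[
(\ell_{n+1},u_{n+1})=
\begin{cases}(\ell_n+p_n,\ u_n)&\text{if $n$ is even},\\ (\ell_n,\ u_n-p_n)&\text{if $n$ is odd}.\end{cases}
\]
Then $\rho_{n+1}=q_n$ and $p_n(\bar x)\le4\eps_n$, so the induction continues. Since $\rho_n(x_n)>3/2$, we have $u_n(x_n)>1/2$ and $\ell_n(x_n)<-1/2$. Since $\rho_{n+1}(x_n)\le4\eps_n<1/4$, it follows that
\begin{equation}\label{pinch}
\ell_{n+1}(x_n)>\tfrac14\quad(n\text{ even}),\qquad u_{n+1}(x_n)<-\tfrac14\quad(n\text{ odd}).
\end{equation}

\textbf{Step 2:} The generator. The distinct functions among $\ell_0,\dots,\ell_n,u_n,\dots,u_0$ are strictly ordered at every point. Let $G_n(x,\cdot)$ be the function on $[-1,1]$ which equals $-\cL\ell_j(x)$ at $\ell_j(x)$ and $-\cL u_j(x)$ at $u_j(x)$ for $j\le n$, and is affine between consecutive nodes. It is jointly continuous, and $G_0=0$.

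On $[\ell_n(x),u_n(x)]$, the slope of $G_n$ is $-\cL\rho_n/\rho_n$, and the two slopes of $G_{n+1}$ are $-\cL p_n/p_n$ and $-\cL q_n/q_n$. Thus $G_{n+1}-G_n$ is $\eps_n$-Lipschitz in its second variable, and it vanishes outside $(\ell_n(x),u_n(x))$. Consequently $G_n$ converges uniformly to a bounded continuous function $G$, which is $\eps/2$-Lipschitz in its second variable, and
\begin{equation}\label{frozen}
G(x,w)=G_n(x,w)\qquad\text{for }w\in[-1,1]\setminus(\ell_n(x),u_n(x)).
\end{equation}
The function
\[
H(x,w)=\sum_{n\ge0}\eps_n\big[(\ell_n(x)-w)^+-(w-u_n(x))^+\big]
\]
is also bounded and continuous on $\R^k\times[-1,1]$, and $\eps/2$-Lipschitz in $w$. With $\hat w$ the projection of $w\in\R$ on $[-1,1]$, set
\[
F_0(x,w)=r\hat w+G(x,\hat w)+H(x,\hat w),\qquad F(x,w)=cF_0(x,w/c),
\]
where $c>0$ is so small that $c\max(1,2\sup|F_0|/r)<\inf g_{ij}$ for all $i\neq j$. Then $F$ is bounded and $(r+\eps)$-Lipschitz in $w$. It is continuous in $x$ uniformly in $w$, because $[-1,1]$ is compact. So \textbf{[H2]} and \textbf{[H4]} hold.

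\textbf{Step 3:} Every solution is trapped. Let $(Y,Z,K)$ solve \eqref{RBSDE} from some point $x$. By Lemma \ref{lem:inactive}, $W=(Y^1-Y^2)/c$ is bounded and
\begin{equation}\label{Weq}
dW=\big(rW-F_0(X,W)\big)dt+dM.
\end{equation}
We prove by induction that
\begin{equation}\label{trap}
\ell_n(X_t)\le W_t\le u_n(X_t),\qquad t\ge0.
\end{equation}
We use the fact that a non-negative continuous submartingale whose expectation tends to $0$ vanishes identically.

Let $U=(-1-W)^+$. On $\{U>0\}$ we have $F_0(X,W)=-r+H(X,-1)\ge-r$. Tanaka's formula gives $dU\ge rU\,dt+dM$. So $e^{-rt}U_t$ is a bounded submartingale tending to $0$, and $U=0$. In the same way $W\le1$, and \eqref{trap} holds for $n=0$.

Assume \eqref{trap} for an even $n$, and let $U=(\ell_{n+1}(X)-W)^+$. Then $U\le p_n(X)$. On $\{U>0\}$, $W$ lies in $[\ell_n(X),\ell_{n+1}(X))$, hence below every $u_j(X)$. There, by \eqref{frozen} at rank $n+1$,
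\[
G(X,W)=-\cL\ell_{n+1}(X)+\frac{\cL p_n}{p_n}(X)\,U,\qquad H(X,W)\ge\eps_{n+1}U.
\]
Since $dW=-(G+H)(X,W)\,dt+dM$, Tanaka's formula yields
\[
dU\ge\Big(\frac{\cL p_n}{p_n}(X)+\eps_{n+1}\Big)U\,dt+dM.
\]
The process $e^{-\eps_{n+1}t}\Gamma^{p_n}_tU_t$ is bounded on bounded time intervals, so it is a submartingale. By \eqref{doob}, its expectation is at most $e^{-\eps_{n+1}t}p_n(x)$. Hence $U=0$.

For odd $n$, take $U=(W-u_{n+1}(X))^+\le p_n(X)$. On $\{U>0\}$ we now have $G=-\cL u_{n+1}-U\cL p_n/p_n$ and $H\le-\eps_{n+1}U$. This leads to the same differential inequality, and \eqref{trap} is proved.

By \eqref{trap} at $t=0$ and \eqref{pinch}, the difference $Y^{1,x_n}_0-Y^{2,x_n}_0$ is larger than $c/4$ for even $n$ and smaller than $-c/4$ for odd $n$. As $x_n\to\bar x$, this is (ii). The last assertion of the theorem follows by Lemma \ref{lem:equiv}.

\textbf{Step 4:} Solutions exist. Let $\ell=\sup_n\ell_n$. By \eqref{frozen}, $\ell_n(X_t)+\int_0^tG(X_s,\ell_n(X_s))ds$ is a martingale. By bounded convergence this remains true with $\ell$ in place of $\ell_n$. Moreover $H(x,\ell(x))=0$. By martingale representation, $\ell(X)$ has a continuous version which solves \eqref{Weq}. So $(c\ell,0,\dots,0)$ is a Markov solution, with $K=0$.
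\end{proof}

\begin{remark}
For the same $F$, the scalar equation $rw-\cL w=F(x,w)$ has no bounded continuous viscosity solution. Otherwise $(w,0)$ would solve the two-mode system with large constant costs, to which Step 3 applies equally. If the Lipschitz constant were less than $r$, the map $w\mapsto R_rF(\cdot,w)$ would be a contraction of $C_b$. The failure thus occurs arbitrarily close to the range of the contraction argument.
\end{remark}

\section{A necessary and sufficient condition}

For smooth coefficients, let $V_1,\dots,V_d$ be the columns of $\sigma$ and $V_0=b-\frac12\sum_{l\ge1}(DV_l)V_l$. Let $\fg$ be the Lie algebra generated by $V_0,V_1,\dots,V_d$, and $\fg(x)=\{V(x):V\in\fg\}$. H\"ormander's condition holds at $x$ if $\fg(x)=\R^k$.

\begin{theorem}\label{thm:main}
Assume \textbf{[H1]} and one of the following:
\begin{itemize}
\item $b$ and $\sigma$ are real-analytic, and $O:=\{x:\fg(x)=\R^k\}$;
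\item $k=1$, and $O:=\{x:|b(x)|+|\sigma(x)|>0\}$.
\end{itemize}
Then the following statements are equivalent.
\begin{itemize}
\item[(a)] $O=\R^k$.
\item[(b)] For all data satisfying \textbf{[H2]}--\textbf{[H4]}, \eqref{PDE} has a continuous viscosity solution in $\Pi^g$.
\item[(c)] There are $r>0$, $m\ge2$ and continuous costs satisfying \eqref{costs} such that \eqref{PDE} has a continuous viscosity solution in $\Pi^g$ for all bounded generators of the form \eqref{special} satisfying \textbf{[H2]}.
\end{itemize}
Whether or not they hold, the conclusions of Theorem \ref{thm:exist} are valid in $O$ (if it is not empty), and those of Theorem \ref{thm:nonexist} are valid at every $\bar x\notin O$.
\end{theorem}

\begin{proof}
The set $O$ is open. By Proposition \ref{prop:01}, $\delta=0$ on $O$ and $\delta=1$ outside $O$, which gives the last assertion. Theorem \ref{thm:exist} shows that (a) implies (b). Clearly (b) implies (c). If (a) fails, so does (c), by Theorem \ref{thm:nonexist}.
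\end{proof}

For a linear model $dX=AX\,dt+\Sigma\,dB$, we have $\fg(x)=\R Ax+\sum_{j\ge0}\mathrm{Range}(A^j\Sigma)$. So (b) is equivalent to Kalman's condition $\mathrm{rank}[\Sigma,A\Sigma,\dots,A^{k-1}\Sigma]=k$. For independent geometric Brownian motions with non-zero volatilities, $O$ is the complement of the coordinate hyperplanes. Under \textbf{[H2]}--\textbf{[H4]}, a continuous solution then always exists in the open orthant, but there need not be one of polynomial growth in $\R^k$.

\section{Failure of the Feynman-Kac formula}

In Theorem \ref{thm:nonexist} the formula $Y_t=v(X_t)$ survives with a discontinuous $v$. We now show that it can fail altogether. The state is $x=(\zeta,\xi)\in\CC^2\times\R\simeq\R^5$, a mean-reverting factor with two seasonal components:
\begin{equation}\label{season}
d\zeta^1=2\ii\zeta^1dt,\qquad d\zeta^2=\ii\alpha\zeta^2dt,\qquad
d\xi=\big(\mathrm{Re}(\zeta^1+\zeta^2)-\nu\xi\big)dt+dB,
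\end{equation}
where $\alpha=\sum_{j\ge1}2^{-j!}$.

\begin{theorem}\label{thm:FK}
Let $r>0$ and $m=3$. There are constant positive costs and $C^\infty$ generators $f_i(x,y)$, bounded together with their derivatives and depending on $y$ only through the differences $y^i-y^j$, with the following property. For the diffusion \eqref{season} with $\nu$ large enough, \eqref{RBSDE} has a solution with bounded $Y$ for every $x$, but there is no Markov solution.
\end{theorem}

\begin{proof}
\textbf{Step 1:} The data. Let $q_j=2^{j!}$ and $p_j=q_j\sum_{l\le j}q_l^{-1}$, which is an odd integer. Then $q_{j+1}=q_j^{j+1}$, and $\eta_j:=p_j-q_j\alpha$ satisfies $|\eta_j|\le2q_j^{-j}$. On $\mathbb T^2=(\R/2\pi\mathbb Z)^2$, define
\[
\psi_j(\vartheta)=p_j\vartheta_1-q_j\vartheta_2,\qquad h=\sum_{j\ge1}\eta_j\cos\psi_j.
\]
The function $h$ is $C^\infty$, and it changes sign under translation by $(\pi,0)$. Put $\zeta(\vartheta)=(e^{2\ii\vartheta_1},e^{\ii\vartheta_2})$. Since $e^{\ii\vartheta_1}h$ is invariant under that translation, there is $c\in C_c^\infty(\CC^2;\CC)$ with $c(\zeta(\vartheta))=e^{\ii\vartheta_1}h(\vartheta)$.

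Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $w\in\CC$, set
\[
F(\zeta,w)=\chi(|w|)\big(rw-c(\zeta)+\overline{c(\zeta)}\,w^2\big)-\ii\chi(|w|/2)\,w.
\]
With $w=(y^1-y^3)+\ii(y^2-y^3)$, take $f_1=\mathrm{Re}\,F$, $f_2=\mathrm{Im}\,F$ and $f_3=0$. Take constant costs larger than $\max(2,2\sup|F|/r)$. Let $\nu\ge L_F$, the Lipschitz constant of $F$ in $w$.

Consider the ordinary differential equation
\begin{equation}\label{ode}
\dot w=rw-F(\zeta_t,w).
\end{equation}
For $|w|\le1$ it gives $\frac d{dt}|w|^2=2\,\mathrm{Re}(\bar wc)(1-|w|^2)$. The solution starting from $0$ therefore stays in the unit disc, and $Y=(\mathrm{Re}\,w,\mathrm{Im}\,w,0)$, $Z=K=0$, solves \eqref{RBSDE}.

\textbf{Step 2:} Removing the noise. Suppose that $v$ is a Markov solution, and put $w=(v^1-v^3)+\ii(v^2-v^3)$. By Lemma \ref{lem:inactive}, $w$ is bounded and
\begin{equation}\label{mild}
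w(\zeta,\xi)=\E\int_0^\infty e^{-rt}F\big(\zeta_t,w(\zeta_t,\xi_t)\big)dt.
\end{equation}
For the initial points $(\zeta,\xi)$ and $(\zeta,\xi')$, the Gaussian laws of $\xi_t$ and $\xi'_t$ are at total variation distance at most $|\xi-\xi'|/\sqrt t$. So $w$ is Lipschitz in $\xi$, uniformly in $\zeta$; let $\Lambda$ be the best constant. As $\xi_t-\xi'_t=e^{-\nu t}(\xi-\xi')$, \eqref{mild} also gives $\Lambda\le L_F\Lambda/(r+\nu)$. Hence $\Lambda=0$ and $w=w(\zeta)$.

By \eqref{mild}, $t\mapsto w(\zeta_t)$ is then a bounded solution of \eqref{ode} along every orbit. Since $\frac d{dt}|w|=r|w|$ for $|w|\ge2$, we have $|w|<2$.

\textbf{Step 3:} A cohomological equation. The Borel function $u(\vartheta)=e^{-\ii\vartheta_1}w(\zeta(\vartheta))$ changes sign under translation by $(\pi,0)$. Along the flow $\vartheta+t\omega$, where $\omega=(1,\alpha)$, it satisfies
\[
\dot u=\big(1-\chi(|u|)\big)ru+\chi(|u|)\,h\,(1-u^2).
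\]
This equation preserves the real axis and the points $\pm1$. So the sets $\{\mathrm{Im}\,u>0\}$ and $\{u\in[1,\infty)\}$ are invariant under the flow. Each is disjoint from its translate by $(\pi,0)$, and thus has normalized Haar measure at most $1/2$. The flow is ergodic, because $\alpha$ is irrational. Hence both sets and their translates are null. On an invariant set of full measure we therefore have $u\in(-1,1)$, and there $s=\operatorname{artanh}u$ satisfies
\begin{equation}\label{cohom}
s(\vartheta+t\omega)-s(\vartheta)=\int_0^th(\vartheta+t'\omega)\,dt'
=\sum_j\big[\sin(\psi_j(\vartheta)+\eta_jt)-\sin\psi_j(\vartheta)\big].
\end{equation}

\textbf{Step 4:} The contradiction. For $n\ge2$, let $t_n=\pi q_n^n=\pi q_{n+1}/q_n$. Modulo $2\pi$ we have $t_n\omega=(0,\eps_n)$, where $\eps_n=t_n\sum_{l>n}q_l^{-1}$ and $q_n\eps_n\to\pi$. Translations act continuously for convergence in measure. So the left side of \eqref{cohom} at $t=t_n$ tends to $0$ in measure.

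On the other hand, $\eta_jt_n=-q_j\eps_n$ modulo $2\pi$, and both $\sum_{j<n}q_j\eps_n$ and $\sum_{j>n}|\eta_j|t_n$ tend to $0$. So the right side equals $-2\sin\psi_n+o(1)$, uniformly on $\mathbb T^2$. This is impossible, since $\{|\sin\psi_n|\ge1/2\}$ has measure $2/3$ for every $n$.
\end{proof}

\section{Conclusion}

In finite horizon, monotonicity of the generators can be dropped for every Lipschitz diffusion. In infinite horizon, for Lipschitz analytic coefficients and under \textbf{[H2]}--\textbf{[H4]}, the existence of a continuous solution of polynomial growth survives its removal exactly when H\"ormander's condition holds everywhere. This settles the question of \cite{EFO} for analytic diffusions, and the same argument settles it for all one-dimensional Lipschitz diffusions.

Three questions remain. For non-analytic coefficients in dimension $k\ge2$, our theorems do not decide the case where $\delta$ is not identically $0$ but never equals $1$. The generator of Theorem \ref{thm:nonexist} is only continuous in $x$, as \textbf{[H2]} permits, and we do not know for which diffusions it can be chosen smooth. Finally, Theorem \ref{thm:FK} raises the problem of characterizing the diffusions for which a Borel Markov solution always exists.

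\begin{appendices}
\section{A Zero-One Law for the Resolvent}\label{app}

We use three classical results.
\begin{itemize}
\item H\"ormander \cite{H}: if the coefficients are $C^\infty$ and $\fg(x)=\R^k$ on an open set, every distribution solution of $u-\cL u=0$ in that set is $C^\infty$.
\item Nagano \cite{N}: if the $V_l$ are analytic, $\R^k$ is partitioned into connected immersed submanifolds, called leaves, whose tangent space at each point $x$ is $\fg(x)$. The leaves are second countable, and they are preserved by the flow of any smooth vector field tangent to them.
\item The Wong-Zakai theorem for flows (\cite[Chapter I]{Bi}, \cite[Section 5.7]{Ku}): a Stratonovich equation with $C^\infty_c$ vector fields generates a flow of diffeomorphisms $\Psi_t$. The flows $\Psi^n_t$ driven by the dyadic piecewise linear interpolations of $B$ converge to it in probability, uniformly in $x$ and in $t\le T$.
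\end{itemize}

\begin{proposition}\label{prop:01}
In both cases of Theorem \ref{thm:main}, $\delta(\bar x)=0$ for $\bar x\in O$ and $\delta(\bar x)=1$ for $\bar x\notin O$.
\end{proposition}

\begin{proof}
Steps 1 to 4 concern the analytic case.

\textbf{Step 1:} If $\bar x\in O$, then $R(\bar x,\{\bar x\})=0$. If $\sigma(\bar x)\ne0$, this follows from the occupation times formula for a suitable coordinate of $X$. If $\sigma(\bar x)=0$, then $b(\bar x)\ne0$, since otherwise $\fg(\bar x)=\{0\}$. Take $\psi\in C_c^\infty$ with $D\psi(0)=b(\bar x)$, and let $\psi_\eta(x)=\eta\psi((x-\bar x)/\eta)$. As $|\sigma|\le C\eta$ on the support of $\psi_\eta$, the functions $\cL\psi_\eta$ converge boundedly and pointwise to $|b(\bar x)|^21_{\{\bar x\}}$ as $\eta\to0$. The claim follows from $R\cL\psi_\eta=R\psi_\eta-\psi_\eta\to0$.

\textbf{Step 2:} If $\bar x\in O$, then $\delta(\bar x)=0$. For $h\in C_b$ we have $Rh-\cL Rh=h$ in the sense of distributions. When $h,b,\sigma\in C_c^\infty$ this is the Laplace transform of Kolmogorov's equation. The general case follows by truncation and bounded pointwise convergence.

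Given $\eps>0$, Step 1 provides a continuous $\chi:\R^k\to[0,1]$, equal to $1$ on a ball $\mathcal N\subset O$ centred at $\bar x$, with $R\chi(\bar x)<\eps$. Let $h\in C_b$ with $|h|\le1$. Near $\bar x$ we have $|R(\chi h)|\le R\chi<\eps$. The function $R((1-\chi)h)$ lies in the unit ball of the Banach space of bounded continuous distribution solutions of $u-\cL u=0$ in $\mathcal N$. By H\"ormander's theorem and the closed graph theorem, this space embeds continuously in $C^\infty(\mathcal N)$. Its unit ball is therefore equicontinuous at $\bar x$. Total variation can be computed with continuous $h$, so $\delta(\bar x)\le2\eps$.

\textbf{Step 3:} Almost surely, $\dim\fg(X_t)$ is constant in $t$. For each $n_0$, the set $\Sigma=\{x:\dim\fg(x)\le n_0\}$ is a closed union of leaves. Multiply the $V_l$ by a function in $C_c^\infty$ equal to $1$ on a large ball, and consider the flows $\Psi^n_t$ and $\Psi_t$. Pass to a subsequence along which the convergence is almost sure.

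Each $\Psi^n_t$ maps $\Sigma$ onto itself, so $\Psi_t(\Sigma)\subset\Sigma$. Conversely, any $y\in\Sigma$ equals $\Psi^n_t(y_n)$ for a bounded sequence $y_n\in\Sigma$, and $\Psi_t$ maps any cluster point of $(y_n)$ to $y$. So $\Psi_t(\Sigma)=\Sigma$. By injectivity, $\Psi_t$ also preserves the complement of $\Sigma$. Since $X^x_t=\Psi_t(x)$ until the exit from the ball, the claim follows.

\textbf{Step 4:} $X^x$ stays in the leaf $\mathcal M$ of $x$. Let $n=\dim\mathcal M$. At any point $x'$ with $\dim\fg(x')=n$, choose $U_1,\dots,U_n\in\fg$ whose values form a basis of $\fg(x')$. The map
\[
(s,y)\mapsto e^{s_1U_1}\cdots e^{s_nU_n}(x'+y),
\]
with $y$ in a complement of $\fg(x')$, is a chart on a neighbourhood of a small closed box. We use it on the open box. Each slice $\{y=y_0\}$ lies in a single leaf. The slices lying in $\mathcal M$ are disjoint open subsets of $\mathcal M$. So there are countably many of them, and the $V_l$ are tangent to them.

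For such a slice, tangency implies that $\psi=|y-y_0|^2$ satisfies $|V_l\psi|+|\cL\psi|\le C\psi$ in the box. While $X$ is in the box, $\psi(X)$ thus solves a linear homogeneous SDE with bounded coefficients. Almost surely, on every time interval with rational endpoints that $X$ spends in the box, $\psi(X)$ is either always zero or never zero.

Countably many boxes cover $\{\dim\fg=n\}$, and $X^x$ remains in this set by Step 3. Hence $t\mapsto1_{\mathcal M}(X^x_t)$ is almost surely locally constant, and so equal to $1$.

If $\bar x\notin O$, its leaf $\bar{\mathcal M}$ is $\sigma$-compact and Lebesgue null. There are therefore points $x\notin\bar{\mathcal M}$ arbitrarily close to $\bar x$. For them $R(x,\bar{\mathcal M})=0$, whereas $R(\bar x,\bar{\mathcal M})=1$. So $\delta(\bar x)=1$.

\textbf{Step 5:} The case $k=1$. If $\bar x\notin O$, then $X^{\bar x}$ is constant. For $x\ne\bar x$, the process $X^x-\bar x$ solves a linear homogeneous SDE with bounded coefficients, and never vanishes. So $\delta(\bar x)=1$.

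If $\bar x\in O$, there is a strictly monotone $C^2$ function $\psi$ with $\cL\psi\ge1$ on some interval $[\bar x-\eta,\bar x+\eta]$. One can take a multiple of an exponential if $\sigma(\bar x)\ne0$, and a linear function otherwise. By symmetry, assume that $\psi$ is increasing. Let $x<x'$ be close to $\bar x$, and let $\tau$ be the exit time of $X^x$ from $(\bar x-\eta,x')$. Dynkin's formula gives
\[
\E\tau+\E\big[\psi(x')-\psi(X^x_\tau)\big]\le\psi(x')-\psi(x).
\]
So the time $\tau'$ at which $X^x$ hits $x'$ tends to $0$ in probability as $x,x'\to\bar x$. By the strong Markov property, $|Rh(x)-Rh(x')|\le2\E[1-e^{-\tau'}]$ for $|h|\le1$. Hence $\delta(\bar x)=0$.
\end{proof}
\end{appendices}

\end{document}
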